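# A Short Proof that Graph Neural Networks Act as Low-Pass Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

NT and Maehara argued that SGC, GCN and gfNN, applied to noisy observations of low-frequency features, behave like ordinary neural networks applied to the true features. The hardest case is GCN, for which they analyze the spectrum of the hidden layer. We replace this analysis by Jensen's inequality and the completion of a square. A second use of Jensen's inequality controls the noise. The proof takes under a page, quotes no concentration theorem, and improves the GCN bias from order $\epsilon^{1/4}$ to the optimal order $\epsilon^{1/2}$. The rates printed in the original paper need side conditions that are not stated there. We prove unconditional bounds, derive the printed rates under these conditions, and show that the conditions cannot be dropped.

## 1 Introduction

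Many models for vertex classification combine a neural network with averaging over a graph. GCN [5] alternates the two operations. SGC [12] averages first and then applies a linear classifier, and gfNN [9] averages first and then applies a multi-layer perceptron (MLP). NT and Maehara [9] explained the similar performance of these models by the following hypothesis.

**Assumption 1** (Informal, after [9])**.** *The observed features are a slowly varying signal, which suffices for the learning task, corrupted by noise.*

Their main result is this.

**Theorem 2** (Informal, see Theorems 7 and 8)**.** *Given Assumption 1, each of SGC, GCN and gfNN produces nearly the output that its graph-free counterpart, with the same weights, produces from the noiseless signal.*

For GCN there is an apparent obstacle: the activation creates high frequencies, on which the second averaging step then acts. The proof in [9] truncates the spectrum of the hidden layer at an intermediate frequency and estimates the two parts separately. It bounds the noise with the Laurent–Massart inequality [6]. This leads us to ask: *Does the proof need any information about the hidden layer?*

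**The first contribution** is an inequality showing that a Lipschitz constant is enough (Lemma 3). It compares GCN with the MLP directly and separates bias from noise by an identity.

**The second contribution** is a complete proof of Theorem 2 with explicit constants, valid for every graph, noise level and filter degree (Theorems 7 and 8). These bounds are at least as strong as those that the arguments of [9] establish.

**The third contribution** concerns the statement itself. Theorems 7 and 8 of [9] compress bias and noise into a single term, and read literally they are false. We prove the compressed forms under explicit side conditions (Corollary 9). Section 6 shows that none of these conditions can be weakened by more than logarithmic factors.

## 2 Graph Signal Processing

We use the setting of [9]. Let $A$ be the adjacency matrix of an undirected graph on $\{1,\dots,n\}$. For $\gamma>0$, put
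$$\tilde A=(\tilde a_{ij})=A+\gamma I,\qquad \mu_i=\sum_j\tilde a_{ij},\qquad \tilde D=\operatorname{diag}(\mu_i),\qquad P=\tilde D^{-1}\tilde A .$$
The stochastic matrix $P$ is called $\tilde A_{\rm rw}$ in [9]. For matrices $X,Y$ with rows $x_1,\dots,x_n$ and $y_1,\dots,y_n$, define
$$(X,Y)=\sum_i\mu_i\langle x_i,y_i\rangle,\qquad \|X\|^2=(X,X).$$
This is the norm written with subscript $\tilde D$ or $D$ in [9]. We write $|\cdot|$ for the Euclidean norm.

The matrix $P$ is self-adjoint for this inner product. It therefore has an orthonormal eigenbasis $U=[u_1,\dots,u_n]$ with $Pu_a=(1-\lambda_a)u_a$, and the *frequencies* $\lambda_a$ lie in $[0,2]$. The *Fourier transform* of $X$ is $\hat X=U^\top\tilde DX$, with rows $\hat x_a$. For a polynomial $h$, Parseval's identity reads
$$\|h(P)X\|^2=\sum_a h(1-\lambda_a)^2\,|\hat x_a|^2. \tag{1}$$
We say that $X$ has *frequency at most $\epsilon$* if $\hat x_a=0$ whenever $\lambda_a>\epsilon$. Finally,
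$$R(2k)=\frac1n\operatorname{tr}P^{2k}=\frac1n\sum_a(1-\lambda_a)^{2k}>0 \tag{2}$$
is the $2k$-step return probability of the random walk started at a uniform vertex.

## 3 Multiplying by the Adjacency Matrix is Averaging

Each row of $P$ is a probability vector, so convexity lets us compare two signals edge by edge. On a single edge, a Lipschitz map can simply be removed. This gives the following lemma. All proofs are in Appendix A.

**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb R^{d'}$ be $\ell$-Lipschitz, and apply it to matrices row by row. For all $X,Y\in\mathbb R^{n\times d}$,*
$$\|f(X)-Pf(Y)\|^2\le \ell^2\left(\|X\|^2-\|PX\|^2+\|Y-PX\|^2\right).$$

We will take $X$ to be the true features and $Y$ to be the observed features after one averaging step. Then $\|X\|^2-\|PX\|^2$ is the energy that the true features lose in that step, and $Y-PX$ is exactly the filtered noise.

## 4 Bias and Variance of the Filter

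The data model is that of [9, Assumption 4].

**Assumption 4** (Precise data model)**.** *We observe $X=\bar X+Z\in\mathbb R^{n\times d}$. The matrix $\bar X$ has frequency at most $\epsilon\in[0,1]$, and the entries of $\hat Z$ are independent $N(0,\sigma^2)$ variables.*

Fix $0<\delta\le1/2$ and write
$$\nu=\mathbb E\|Z\|,\qquad \tau_k=\sqrt{10\log(1/\delta)\,R(2k)} .$$

**Lemma 5.** *Under Assumption 4, for every integer $k\ge1$,*
$$\|\bar X-P^k\bar X\|\le\min\{1,k\epsilon\}\,\|\bar X\|,\qquad \|\bar X\|^2-\|P\bar X\|^2\le2\epsilon\|\bar X\|^2, \tag{3}$$
*and with probability at least $1-\delta$,*
$$\|P^kZ\|\le\tau_k\,\nu . \tag{4}$$

Since $\min\{1,k\epsilon\}\le\sqrt{k\epsilon}$, this contains [9, Lemma 5].

To obtain rates in $\epsilon$ alone, [9, Corollary 6] adds the next conditions. We use them only in Corollary 9.

**Assumption 6** (Rate conditions)**.** *We have $0<\epsilon<1$ and $\nu\le\rho\|\bar X\|$. For some $\bar d>1$, the filter degree $k$ is of logarithmic order, satisfies $\bar d^{\,k}\ge1/\epsilon$, and $R(2j)\le C_d\,\bar d^{-j}$ for $1\le j\le k$.*

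Here $\rho$ and $C_d$ are constants, and $\tilde O$ hides constants and powers of $\log(1/\epsilon)$ and $\log(1/\delta)$. The degree is specified in [9] only up to $O(\cdot)$. The inequality $\bar d^{\,k}\ge1/\epsilon$ makes explicit that it is large enough to bring the noise factor down to $\tilde O(\sqrt\epsilon)$.

## 5 Graph Neural Networks

Let $\sigma_1$ be ReLU and $\sigma_2$ the row-wise softmax. Both are 1-Lipschitz. For softmax, this holds because its Jacobian $\operatorname{diag}(p)-pp^\top$ lies between $0$ and $I$. Set
$$f(x)=\sigma_1(xW_1)W_2,\qquad \ell=\|W_1\|_{\rm op}\|W_2\|_{\rm op},$$
so that $f$ is $\ell$-Lipschitz. The models of [9] are
$$h_{\rm MLP}(X)=\sigma_2(f(X)),\qquad h_{\rm gfNN}(X)=\sigma_2(f(P^kX)),\qquad h_{\rm GCN}(X)=\sigma_2(Pf(PX)).$$
The errors to be bounded are
$$e_{\rm gfNN}(k)=\|h_{\rm MLP}(\bar X)-h_{\rm gfNN}(X)\|,\qquad e_{\rm GCN}=\|h_{\rm MLP}(\bar X)-h_{\rm GCN}(X)\| .$$

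**Theorem 7.** *Under Assumption 4, for each $k\ge1$, with probability at least $1-\delta$, all weights $W_1,W_2$ satisfy*
$$e_{\rm gfNN}(k)\le\ell\left(\min\{1,k\epsilon\}\,\|\bar X\|+\tau_k\,\nu\right).$$

In particular, the weights may have been trained on the noisy data.

**The case of GCN.** Lemma 3 makes this case as short as the previous one.

**Theorem 8.** *Under Assumption 4, with probability at least $1-\delta$, all weights $W_1,W_2$ satisfy*
$$e_{\rm GCN}\le\ell\sqrt{2\epsilon\|\bar X\|^2+\tau_1^2\nu^2}.$$

The proof in [9] ends with the bound $\ell\,(O(\epsilon^{1/4})\|\bar X\|+R(2)\|Z\|)$. Theorem 8 improves its first term. The factor $R(2)$ in its second term should be of order $\sqrt{R(2)}$. That is what [9, Lemma 5] supplies, and Proposition 10 shows that nothing smaller is possible.

**The case of SGC.** The proofs use only the Lipschitz constant of $f$. Taking $f(x)=xW$ and $\ell=\|W\|_{\rm op}$ in Theorem 7 bounds the distance from the SGC output $\sigma_2(P^kXW)$ to the perceptron output $\sigma_2(\bar XW)$. This completes Theorem 2.

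**Comparison with the printed rates.** The displays in [9, Theorems 7 and 8] are (5) and (6) below.

**Corollary 9.** *Under Assumptions 4 and 6, each of the following holds with probability at least $1-\delta$.*

*(a) We have $e_{\rm gfNN}(k)=\tilde O(\sqrt\epsilon)\,\ell\|\bar X\|$. If $\nu=\Omega(\sqrt\epsilon)\|\bar X\|$, then*
$$e_{\rm gfNN}(k)=\tilde O(\sqrt\epsilon)\,\ell\,\nu. \tag{5}$$

*(b) We have $e_{\rm GCN}=\tilde O(\epsilon^{1/(2k)})\,\ell\|\bar X\|$. If $R(2)=O(\sqrt\epsilon)$, which is automatic for $k\le2$, then $e_{\rm GCN}=\tilde O(\epsilon^{1/4})\,\ell\|\bar X\|$. If in addition $\nu=\Omega(\epsilon^{1/4})\|\bar X\|$, then*
$$e_{\rm GCN}=\tilde O(\epsilon^{1/4})\,\ell\,\nu. \tag{6}$$

The arguments of [9] pass from $\|\bar X\|$ to $\nu$, which treats the two as comparable. Both lower bounds on $\nu$ above are weaker than that.

The statement of [9, Theorem 7] chooses a degree $k$ but displays $P^2$. If the chosen degree is $2$ and $\nu\asymp\|\bar X\|$, Corollary 9 gives both printed rates with no further condition. For larger degrees, the display must be read with $P^k$, and (6) needs the condition on $R(2)$.

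## 6 Examples

Two examples show that the bounds have the right order and that the side conditions are needed. They play no part in the proof of Theorem 2. In both, $\gamma=1$, $\ell=1$, and $c>0$ is an absolute constant.

### 6.1 The Noise Term

**Proposition 10.** *Let $q\ge3$ and $\bar d=(q+1)^2/(1+2\sqrt{q-1})^2>1$. For every $K\ge2$ there is an instance of Assumption 4 on a $q$-regular graph such that $\bar X$ has frequency $0$, $\nu=\|\bar X\|$, and $R(2j)\le\bar d^{-j}$ for $j\le K$. For suitable fixed weights, with probability at least $0.9$,*
$$e_{\rm GCN}\ge c\sqrt{R(2)}\,\nu,\qquad e_{\rm gfNN}(2)\ge c\sqrt{R(4)}\,\nu .$$
*Here $R(2)=1/(q+1)$ and $R(4)\ge(q+1)^{-4}$.*

Fix $q$, let $\epsilon\to0$, and take $K=k=\lceil\log_{\bar d}(1/\epsilon)\rceil$. Assumptions 4 and 6 hold, but both errors stay above a constant multiple of $\nu$. So these assumptions imply neither (6), nor (5) with $P^2$ in place of $P^k$. For general $q$, the bound (6) forces $R(2)=\tilde O(\sqrt\epsilon)$ on these instances.

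### 6.2 The Bias Term

**Proposition 11.** *Let $m\ge1$ and $\epsilon=1/(m+1)$. There are a graph with $R(2j)\le3\epsilon$ for all $j\ge1$, features $\bar X\neq0$ of frequency $\epsilon$, and weights such that, for every $Z$ and $k\ge1$,*
$$e_{\rm gfNN}(k)\ge c\,\epsilon\|\bar X\|-\|P^kZ\|,\qquad e_{\rm GCN}\ge c\sqrt\epsilon\,\|\bar X\|-\|PZ\| .$$

Taking $Z=0$ shows that the powers of $\epsilon$ in Theorems 7 and 8 are optimal.

These graphs satisfy the decay condition of Assumption 6 with $C_d=6$, $\bar d=2$ and $k=\lceil\log_2(1/\epsilon)\rceil$. By (4), each subtracted term is $O(\sqrt\epsilon)\nu$ with probability at least $0.9$. Hence, up to logarithmic factors, (5) forces $\nu=\Omega(\sqrt\epsilon)\|\bar X\|$ on these instances, and (6) forces $\nu=\Omega(\epsilon^{1/4})\|\bar X\|$.

## 7 Discussion

Li et al. [7] interpreted graph convolution as Laplacian smoothing. The data model used here, the bias–variance decomposition, and the identification of the variance with $R(2k)$ come from NT and Maehara [9]. Our deduction of Theorem 7 from Lemma 5 is also theirs. A conference paper with Murata [10] treats the same gap between GCN and MLP, but our comparisons and corrections refer only to [9]. Chen et al. [3] study the bias–variance trade-off for linear GCNs, including its behavior on locally tree-like graphs.

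The shortest alternative proof of Theorem 8 that we can assemble from earlier work uses the Dirichlet energy $\Delta(F)=(F,(I-P)F)$. One inserts the intermediate term $Pf(\bar X)$ and bounds one resulting piece by the non-expansiveness of $P$. For the other piece, one proves $\|(I-P)F\|^2\le2\Delta(F)$ and follows $\Delta$ through the weights and the activation. This last step is made by Cai and Wang [2], and for the activation it already occurs inside [9, Lemma 10]. That route also reaches a bias of order $\sqrt\epsilon$. Lemma 3 replaces all four steps by one computation, with no intermediate network and no smoothness estimate for the hidden layer.

The tools we use are classical. Expanding a mean squared displacement along a reversible chain is familiar from Ball's work on Markov type [1]. The convexity argument for (4) is a standard way to handle sub-exponential variables (see [11, Section 2.7] for background). What we add is the observation that, with the true features at one end of each edge and the filtered observations at the other, this expansion gives the whole GCN estimate.

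## A Proofs

### A.1 The Main Theorem

**Proof of Lemma 3.** Row $i$ of $f(X)-Pf(Y)$ is the average $\sum_jP_{ij}(f(x_i)-f(y_j))$. By Jensen's inequality and $\mu_iP_{ij}=\tilde a_{ij}=\tilde a_{ji}$,
$$
\begin{aligned}
\|f(X)-Pf(Y)\|^2&\le\ell^2\sum_{i,j}\tilde a_{ij}\,|x_i-y_j|^2\\
&=\ell^2\left(\|X\|^2-2(PX,Y)+\|Y\|^2\right)\\
&=\ell^2\left(\|X\|^2-\|PX\|^2+\|Y-PX\|^2\right).\qquad\square
\end{aligned}
$$

**Proof of Lemma 5.** For $0\le\lambda\le\epsilon$ we have $0\le1-(1-\lambda)^k\le\min\{1,k\epsilon\}$. By (1), this gives the first bound in (3), and its case $k=2$ gives the second.

For (4) we may assume $\sigma>0$. Write $\hat Z=\sigma(g_{ap})$ with $g_{ap}$ standard normal. By (1) and (2),
$$S=\frac{\|P^kZ\|^2}{\sigma^2nd\,R(2k)}=\sum_{a,p}\frac{(1-\lambda_a)^{2k}}{nd\,R(2k)}\,g_{ap}^2$$
is a convex combination of the $g_{ap}^2$. Jensen's inequality gives $\mathbb Ee^{S/4}\le\mathbb Ee^{g_{11}^2/4}=\sqrt2$. By Markov's inequality,
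$$\Pr\{S>6\log(1/\delta)\}\le\sqrt2\,\delta^{3/2}\le\delta .$$
By Cauchy–Schwarz, $\nu\ge\sigma(nd)^{-1/2}\sum_{a,p}\mathbb E|g_{ap}|=\sigma\sqrt{2nd/\pi}$. So, with probability at least $1-\delta$,
$$\|P^kZ\|^2\le3\pi\log(1/\delta)R(2k)\,\nu^2\le\tau_k^2\nu^2.\qquad\square$$

**Proof of Theorems 7 and 8.** The map $\sigma_2$ is 1-Lipschitz and $f$ is $\ell$-Lipschitz. Using the triangle inequality in the first line and Lemma 3 in the second,
$$
\begin{aligned}
e_{\rm gfNN}(k)&\le\ell\,\|\bar X-P^kX\|\le\ell\left(\|\bar X-P^k\bar X\|+\|P^kZ\|\right),\\
e_{\rm GCN}^2&\le\|f(\bar X)-Pf(PX)\|^2\le\ell^2\left(\|\bar X\|^2-\|P\bar X\|^2+\|PZ\|^2\right).
\end{aligned}
$$
Insert (3) and (4). The event in (4) does not depend on the weights. $\square$

**Proof of Corollary 9.** Assumption 6 gives $k\epsilon=\tilde O(\epsilon)$, $R(2k)\le C_d\epsilon$ and $R(2)\le C_d/\bar d\le C_d\epsilon^{1/k}$. Theorems 7 and 8 therefore give
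$$e_{\rm gfNN}(k)\le\tilde O(1)\,\ell\left(\epsilon\|\bar X\|+\sqrt\epsilon\,\nu\right),\qquad e_{\rm GCN}\le\tilde O(1)\,\ell\left(\sqrt\epsilon\,\|\bar X\|+\sqrt{R(2)}\,\nu\right).$$
For the bounds in terms of $\|\bar X\|$, use $\nu\le\rho\|\bar X\|$. For (5) and (6), use the stated lower bounds on $\nu$. $\square$

### A.2 The Examples

Both examples have one hidden unit and $W_2=(1,0)$. Every output row is then $\sigma_2(t,0)$ for some *logit* $t\ge0$, and
$$|\sigma_2(t,0)-\sigma_2(s,0)|=|\psi(t)-\psi(s)|,\qquad\psi(t)=\tanh(t/2)/\sqrt2 .$$
On $[0,\infty)$, the function $\psi$ is increasing, concave and bounded by $1$, with $\psi(0)=0$.

**Proof of Proposition 10.** For every $q\ge3$ there are finite $q$-regular graphs of arbitrarily large girth [4]. Take one with girth above $4K+1$ and with $n$ large. Its return probabilities up to time $2K$ equal those of the infinite $q$-regular tree.

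On the tree with root $o$, the function $\phi(v)=(q-1)^{-\operatorname{dist}(v,o)/2}$ satisfies $A\phi\le2\sqrt{q-1}\,\phi$, and hence $P\phi\le\bar d^{-1/2}\phi$. This gives Kesten's bound [8]:
$$R(2j)\le(P^{2j}\phi)(o)\le\bar d^{-j}\qquad(j\le K).$$
Counting two-step returns gives $R(2)=1/(q+1)$. Staying in place four times gives $R(4)\ge(q+1)^{-4}$.

Take $d=2$ and $\sigma^2=q+1$. The entries of $Z$ are then independent standard normal variables, and $\nu\le\sqrt{2n(q+1)}$. Let every row of $\bar X$ be $(0,b)$, with $b$ chosen so that $\|\bar X\|=\nu$. Let $W_1=(1,0)^\top$, so that the MLP logits vanish. Write $z$ for the first column of $Z$.

For GCN, put $y=Pz$ and $s^2=R(2)$. Its logits are $t=Py^+$, where $y^+=\sigma_1(y)$. For gfNN of degree $2$, put $y=P^2z$ and $s^2=R(4)$. Its logits are $t=y^+$. In both cases $y_j\sim N(0,s^2)$ with $0<s\le1$. By Cauchy–Schwarz, the concavity of $\psi$ and the double stochasticity of $P$, the error is at least
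$$\sqrt{n(q+1)}\cdot\frac1n\sum_i\psi(t_i)\ \ge\ \frac{\nu}{\sqrt2}\,M,\qquad M=\frac1n\sum_j\psi(y_j^+).$$
For a standard normal $g$, we have $\mathbb EM\ge\Pr\{g\ge1\}\,\psi(s)\ge\Pr\{g\ge1\}\,\psi(1)\,s$. Summands at distance greater than $4$ are independent, so $\operatorname{Var}M\le(q+1)^4/n$. For large $n$, Chebyshev's inequality gives $M\ge\mathbb EM/2$ with probability at least $0.95$ in each of the two cases. $\square$

**Proof of Proposition 11.** Take two disjoint $m$-cliques and a hub adjacent to all $2m$ of their vertices. The matrix $P$ has at most three distinct rows, so it has at most three nonzero eigenvalues. Thus $R(2j)\le3/(2m+1)\le3\epsilon$.

Let $d=1$ and $W_1=1$. Let $\bar X$ equal $1$ on one clique, $-1$ on the other, and $0$ at the hub. Then
$$P\bar X=(1-\epsilon)\bar X,\qquad\|\bar X\|^2=2m(m+1).$$
The gfNN and GCN outputs are 1-Lipschitz functions of $P^kX$ and $PX$ respectively, so it suffices to treat $Z=0$.

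On the positive clique, whose total weight is $\|\bar X\|^2/2$, the MLP logit is $1$ and the gfNN logit is $(1-\epsilon)^k\le1-\epsilon$. By concavity,
$$e_{\rm gfNN}(k)\ge\psi'(1)\,\epsilon\,\|\bar X\|/\sqrt2 .$$
At the hub, whose weight is $2m+1\ge\epsilon\|\bar X\|^2$, the MLP logit is $0$ and the GCN logit is $m(1-\epsilon)/(2m+1)\ge1/6$. Hence
$$e_{\rm GCN}\ge\psi(1/6)\sqrt\epsilon\,\|\bar X\|.\qquad\square$$
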